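# Diminishing Stepsizes Are Optimal for Uncoupled Equilibrium Seeking with an Unknown Lipschitz Constant and Arbitrarily Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract** Extragradient-type methods for strongly pseudomonotone equilibrium problems can dispense with the problem constants by using vanishing, non-summable stepsizes, at the cost of linear convergence. We prove that this cost is unavoidable if the firms of a game do not communicate and the guarantee must not depend on their number.

Consider $1$-strongly monotone Lipschitz games with actions in $[0,1]$. Take any rule, possibly adaptive and independently randomized, under which each firm sees only its own marginal costs. Suppose that, for every Lipschitz constant, the worst-case root-mean-square error of the actions played tends to zero uniformly in the number of firms. Then the rule determines a non-increasing sequence with $\lambda_n\to0$ and $\sum\lambda_n=\infty$ such that its worst-case error is at least $c\exp(-C\sum_{t\le n}\lambda_t)$, already for condition number $3$. Popov's method with stepsizes $\lambda_n/8$ attains this exponent asymptotically, up to an absolute factor. In this setting, a complexity $O(\kappa^a\ln^b(1/\varepsilon))$ for all condition numbers $\kappa$ is attainable if and only if $1/a+1/b\le1$.

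Uniformity is essential. For separable strongly pseudomonotone Lipschitz-type problems, we give an uncoupled method that uses no problem constants and converges linearly after an initial phase polylogarithmic in the number of firms.

**MSC:** 47J25; 65K15; 90C33; 91A26

**Keywords:** equilibrium problem; Popov's method; diminishing stepsizes; uncoupled dynamics; lower complexity bound

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] is:

$$\text{Find }\xi^*\in C\text{ such that }f(\xi^*,v)\ge0,\quad\forall v\in C.\tag{1.1}$$

The bifunction $f$ is called

(1) *strongly pseudomonotone* with modulus $\gamma>0$ if
$$f(u,v)\ge0\ \Longrightarrow\ f(v,u)\le-\gamma\|u-v\|^2,\quad\forall u,v\in C;$$

(2) *of Lipschitz type* [2] with constant $L$ if
$$f(u,w)\le f(u,v)+f(v,w)+\tfrac L2\big(\|u-v\|^2+\|v-w\|^2\big),\quad\forall u,v,w\in C;$$

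(3) *separable* if $\mathbb H=\mathbb H_1\times\dots\times\mathbb H_N$, $C=C_1\times\dots\times C_N$ and $f(u,v)=\sum_if_i(u,v^i)$.

Separable problems arise from games between $N$ firms, such as Nash–Cournot markets. If $F_i(u)$ is the marginal cost of firm $i$, net of revenue, one takes $f(u,v)=\langle F(u),v-u\rangle$.

Korpelevich's extragradient method [3] was carried over to (1.1) in [4]. Popov's variant [5], adapted to (1.1) in [6], uses one new function $f(v_n,\cdot)$ per iteration. With
$$P_\lambda(v;u)=\arg\min_{y\in C}\{\lambda f(v,y)+\tfrac12\|y-u\|^2\},$$
it reads

$$\begin{cases}u_1=v_0\in C,\\ v_n=P_{\lambda_n}(v_{n-1};u_n),\\ u_{n+1}=P_{\lambda_n}(v_n;u_n).\end{cases}\tag{1.2}$$

A constant stepsize of order $1/L$ gives relative accuracy $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations, where $\kappa=L/\gamma$. When the constants are unknown, Hieu [7] and Yordsorn and Rehman [8] use non-increasing stepsizes satisfying

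$$\text{(K1)}\ \ \lim_{n\to\infty}\lambda_n=0,\qquad\text{(K2)}\ \ \sum_n\lambda_n=\infty.$$

The paper [8], which is our starting point, proves strong convergence for an inertial form of (1.2). Its Nash–Cournot experiments show that the speed depends heavily on the sequence chosen.

Conditions (K1) and (K2) may look like a device of the proof, because self-adaptive methods also avoid the constants [9, 10]. Those methods, however, use norms of joint vectors, which no single firm observes. Decentralized versions exchange stepsizes between neighbours [11]. In contrast, (1.2) is *uncoupled* on separable problems: each firm can run it alone. Uncoupled adaptive rules have been developed for variationally stable games [12], for noisy strongly monotone games [13] and for finite games [14]. This raises the question whether a cleverer uncoupled rule can keep the guarantees of (1.2), which do not involve $N$, and converge faster.

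The main contribution of this paper is a negative answer. The first three results concern $1$-strongly monotone games on $[0,1]^N$, with the error of the actions played measured relative to the diameter $\sqrt N$.

- Every uncoupled rule that converges for each $L$, uniformly over the games and over $N$, determines a sequence satisfying (K1) and (K2). This sequence limits its speed, already for $L=3$ (Theorem 3.4).
- Method (1.2), run with one eighth of that sequence, attains the same asymptotic exponent up to an absolute factor (Theorem 3.5).
- No such rule has a uniform linear rate. The attainable complexities $O(\kappa^a\ln^b(1/\varepsilon))$ are exactly those with $1/a+1/b\le1$ (Corollaries 3.6 and 3.7).
- If the guarantee may depend on $N$, the picture changes. For separable problems satisfying Assumption 2.1, an uncoupled method without problem constants has error at most $e^{-n/(512\kappa)}$ after an initial phase polylogarithmic in $N$ (Theorem 4.2). For a deterministic rule common to all firms and all $N$, such a phase cannot have length $o(\ln N)$ (Proposition 4.3).

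The earlier lower bounds known to us are of a different kind. Hart and Mas-Colell [15] show that uncoupled dynamics can fail in general games. The obstruction in [16] comes from bandit feedback, and [17] treats methods with predetermined coefficients. Here the games are strongly monotone, the feedback is exact and the rule is arbitrary.

We borrow from [15] the idea of games that a player cannot tell apart, and from [18] the use of chains and of instances fitted to the method. The method of Section 4 runs through a fixed list of stepsizes whenever a test fails, an idea from switching adaptive control [19].

Section 2 contains the definitions and a perturbed form of the usual estimate for (1.2). Section 3 proves the lower bound and its consequences. Section 4 treats a fixed number of firms.

## 2. Preliminaries

**Assumption 2.1.** *The bifunction $f$ satisfies:*

(P1) *$f$ is separable, and each $f_i(u,\cdot):C_i\to\mathbb R$ is convex and lower semicontinuous;*

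(P2) *problem (1.1) has a solution $\xi^*$;*

(P3) *$f$ is strongly pseudomonotone with modulus $\gamma$ and of Lipschitz type with constant $L\ge\gamma$.*

Under (P1), the $i$-th component of $P_\lambda(v;u)$ is
$$P^i_\lambda(v;u^i)=\arg\min_{y\in C_i}\{\lambda f_i(v,y)+\tfrac12\|y-u^i\|^2\}.$$

**Lemma 2.2.** [20] *Under* (P1)*, a point $y\in C$ equals $P_\lambda(v;u)$ if and only if*
$$\lambda f(v,z)-\lambda f(v,y)\ge\langle u-y,z-y\rangle,\quad\forall z\in C.$$
*The same holds for each $P^i_\lambda$.*

**Lemma 2.3.** [21] *A Lipschitz map from a subset of a Euclidean space into that space extends to the whole space with the same Lipschitz constant.*

The next lemma is the standard estimate for Popov's method (compare [6] and [8, Lemma 3.5]), with perturbed centres. Put
$$D_n=\big(\|u_n-\xi^*\|^2+\tfrac12\|u_n-v_{n-1}\|^2\big)^{1/2}.$$

**Lemma 2.4.** *Let Assumption 2.1 hold and let $0<\lambda\le1/(8L)$. Suppose that $v_n=P_\lambda(v_{n-1};u_n+b)$ and $u_{n+1}=P_\lambda(v_n;u_n+a)$, where $\|a\|,\|b\|\le\eta$. Then*
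$$D_{n+1}\le e^{-\gamma\lambda/2}D_n+4\eta,\qquad\|v_n-\xi^*\|\le\sqrt3\,D_{n+1}.$$

*Proof.* The Cauchy–Schwarz inequality gives
$$\|u_{n+1}-\xi^*\|+\|u_{n+1}-v_n\|\le\sqrt3D_{n+1},$$
which proves the second claim.

Apply Lemma 2.2 to $u_{n+1}$ with $z=\xi^*$, and to $v_n$ with $z=u_{n+1}$. Adding the results and using (P3), we get
$$\begin{aligned}&\langle u_n+a-u_{n+1},\xi^*-u_{n+1}\rangle+\langle u_n+b-v_n,u_{n+1}-v_n\rangle\\&\qquad\le-\gamma\lambda\|v_n-\xi^*\|^2+\tfrac1{16}\big(\|v_{n-1}-v_n\|^2+\|v_n-u_{n+1}\|^2\big).\end{aligned}$$
Multiply by $2$, expand the inner products, and use $\|v_{n-1}-v_n\|^2\le2\|u_n-v_{n-1}\|^2+2\|u_n-v_n\|^2$. This yields
$$\begin{aligned}\|u_{n+1}-\xi^*\|^2+\tfrac78\|u_{n+1}-v_n\|^2\le{}&\|u_n-\xi^*\|^2+\tfrac14\|u_n-v_{n-1}\|^2-\tfrac34\|u_n-v_n\|^2\\&-2\gamma\lambda\|v_n-\xi^*\|^2+4\eta D_{n+1}.\end{aligned}$$
We have $2\|v_n-\xi^*\|^2\ge\|u_n-\xi^*\|^2-2\|u_n-v_n\|^2$ and $\gamma\lambda\le1/8$. Hence $D_{n+1}^2\le(1-\gamma\lambda)D_n^2+4\eta D_{n+1}$, which implies the first claim. ∎

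For the lower bound we use a small class of problems and a large class of methods.

**Definition 2.5.** For $L\ge1$, let $\mathcal G(L)$ consist of all $L$-Lipschitz maps $F:[0,1]^N\to\mathbb R^N$, with $N$ arbitrary, that are $1$-strongly monotone:
$$\langle F(u)-F(v),u-v\rangle\ge\|u-v\|^2,\quad\forall u,v\in[0,1]^N.$$

Such an $F$ is the vector of marginal costs of the game in which firm $i$ has the cost $\int_0^{u^i}F_i(s,u^{-i})\,ds$, which is convex in $u^i$. The bifunction $\langle F(u),v-u\rangle$ satisfies Assumption 2.1 with $\gamma=1$ and $\kappa=L$, and $\xi^*$ is the unique Nash equilibrium.

**Definition 2.6.** Under an *uncoupled rule*, the firms hold independent random seeds. In round $n\ge0$, firm $i$ plays an action $v_n^i\in[0,1]$ that is a measurable function of its seed and of $F_i(v_0),\dots,F_i(v_{n-1})$. This function may depend on $i$, $n$ and $N$ in any way. The *worst-case error* of the rule is
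$$e_n(L)=\sup_{F\in\mathcal G(L)}\frac{\mathbb E\|v_n-\xi^*\|}{\sqrt N}.$$
The rule is *uniformly convergent* if $e_n(L)\to0$ for every $L\ge1$.

Thus the firms have unlimited memory and a common clock, and they know $N$ and the modulus.

## 3. Main Results

Throughout this section we fix an uncoupled rule and the constants
$$\delta=2^{-13},\qquad\omega=2^{-32},\qquad\varepsilon_0=2^{-33}.$$
No attempt is made to optimize them. The *implicit stepsizes* of the rule are
$$\lambda_n=\inf\{1/L:\ L\ge1,\ e_t(L)\le\varepsilon_0\text{ for all }t\ge n\},\tag{3.1}$$
with $\lambda_n=1$ if the set is empty. So $1/\lambda_n$ measures the Lipschitz constants for which the play has settled by round $n$. The sequence is non-increasing. Write $S_n=\sum_{t=1}^n\lambda_t$.

The proof compares two games. In the first, a signal passes along a chain of shrinking populations, and an accurate rule must pass it quickly. In the second, enough firms receive exactly the same observations, but the populations grow along the chain. A quick signal then drives a fixed share of all firms away from equilibrium at a late time.

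We begin by replacing the rule with a deterministic average. Let $b=(b_0,\dots,b_{n-1})$ be a finite, possibly empty, real sequence. Let $a_i^N(b)$ be the action of firm $i$ in round $n$ if it has observed $2v_t^i+b_t$ in each round $t<n$. Put
$$\mu_N(b)=\frac1N\sum_{i=1}^N\mathbb E\,a_i^N(b)\in[0,1].$$
By Tychonoff's theorem, the sequence $(\mu_{j!})_{j\ge1}$ has a cluster point $\mu$ in the topology of pointwise convergence. We fix one.

A *model with parameter* $\Lambda\ge0$ consists of:

- a finite set $\mathcal A$ of types, with positive rational weights $w_\alpha$ of total $|w|\le2$, and the norm $\|y\|_w^2=\sum_\alpha w_\alpha y_\alpha^2$;
- a map $B:[0,1]^{\mathcal A}\to\mathbb R^{\mathcal A}$ such that $\Lambda\,\mathrm{id}-B$ has Lipschitz constant strictly less than $\Lambda+1$ in this norm.

The map $G=2\,\mathrm{id}+B=(\Lambda+2)\,\mathrm{id}-(\Lambda\,\mathrm{id}-B)$ is then $1$-strongly monotone. Let $y^*$ solve its variational inequality on $[0,1]^{\mathcal A}$. The *trajectory* of the model is defined recursively by
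$$y_\alpha(n)=\mu\big(B_\alpha(y(0)),\dots,B_\alpha(y(n-1))\big).$$

**Lemma 3.1.** *For every model and every $n$,*
$$e_n(2\Lambda+3)\ge\tfrac12\|y(n)-y^*\|_w.$$

*Proof.* We first make $B$ constant near the finite set $Z=\{y(0),\dots,y(n),y^*\}$. Take $r>0$ so small that the closed balls of radius $r$ about the points of $Z$ are disjoint. Set $\widetilde B=B(z)$ on the ball about $z$.

On each ball, $\Lambda\,\mathrm{id}-\widetilde B$ is $\Lambda$-Lipschitz. Let $\Lambda'<\Lambda+1$ be the Lipschitz constant of $\Lambda\,\mathrm{id}-B$. If $y,y'$ lie in the balls about $z\ne z'$ and $r$ is small enough, then
$$\begin{aligned}\|\Lambda(y-y')-B(z)+B(z')\|_w&\le\Lambda'\|z-z'\|_w+2\Lambda r\\&\le(\Lambda+1)(\|z-z'\|_w-2r)\le(\Lambda+1)\|y-y'\|_w.\end{aligned}$$
By Lemma 2.3, $\widetilde B$ extends to $\mathbb R^{\mathcal A}$ so that $\Lambda\,\mathrm{id}-\widetilde B$ is $(\Lambda+1)$-Lipschitz.

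Next we build a game. For large $N=j!$, partition the firms into groups of sizes $Nw_\alpha/|w|$. For $x\in\mathbb R^N$, let $\bar x\in\mathbb R^{\mathcal A}$ be the vector of group means, and define
$$F_i(x)=2x^i+\widetilde B_\alpha(\bar x)\quad\text{for }i\text{ in group }\alpha.$$
The space $\mathbb R^N$ is the orthogonal sum of the vectors that are constant on groups and the vectors with zero group means. On the first summand, $\|x\|^2=N\|\bar x\|_w^2/|w|$. The map $(\Lambda+2)\,\mathrm{id}-F$ acts as $\Lambda\,\mathrm{id}-\widetilde B$ on the first component and as $\Lambda\,\mathrm{id}$ on the second. It is therefore $(\Lambda+1)$-Lipschitz, and so $F\in\mathcal G(2\Lambda+3)$. Since $\widetilde B(y^*)=B(y^*)$, the equilibrium of $F$ assigns $y^*_\alpha$ to every firm of group $\alpha$.

Finally, choose the partition uniformly at random, independently of the seeds. For $t\le n$, put $b_{\alpha,t}=(B_\alpha(y(0)),\dots,B_\alpha(y(t-1)))$, and let $Y_\alpha(t)$ be the mean of $a_i^N(b_{\alpha,t})$ over group $\alpha$.

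Given the seeds, $Y_\alpha(t)$ is the mean of a sample drawn without replacement from $N$ numbers in $[0,1]$. Its conditional variance is at most $|w|/(Nw_\alpha)$. The mean of all $N$ numbers has expectation $\mu_N(b_{\alpha,t})$ and, by independence, variance at most $1/N$. Only finitely many sequences $b_{\alpha,t}$ occur. Hence, along a subsequence of the values $N=j!$, we have $Y(t)\to y(t)$ in probability for all $t\le n$.

Fix $\rho\in(0,r]$, and consider the event that $\|Y(t)-y(t)\|_w\le\rho$ for all $t\le n$. On this event, induction on $t$ shows that $\bar v_t=Y(t)$ and $\widetilde B(\bar v_t)=B(y(t))$. Consequently
$$\frac{\|v_n-\xi^*\|}{\sqrt N}\ge\frac{\|Y(n)-y^*\|_w}{\sqrt{|w|}}\ge\tfrac12\big(\|y(n)-y^*\|_w-\rho\big).$$
The probability of the event tends to $1$, and $e_n(2\Lambda+3)$ is at least the expected error averaged over partitions. Letting $\rho\to0$ completes the proof. ∎

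For $s,t\in[0,1]$, define
$$\varphi(s,t)=\max\{0,\ 2s-1-t/\delta\}.$$
Then $\varphi(1,0)=1$, and
$$\varphi(s,t)>0\ \Longrightarrow\ s>\tfrac12\text{ and }t<\delta\ \Longrightarrow\ s>t+\delta.\tag{3.2}$$

The *chain of length* $P\ge1$ has types $0,1,\dots,P$, weights $w_0=1$ and $w_\ell=\omega64^{-\ell}$ for $\ell\ge1$, and
$$B_0=0,\qquad B_1=-2,\qquad B_\ell(y)=-2\varphi(y_{\ell-1},y_0)\quad(\ell\ge2).$$
The Lipschitz constant of $B$ is at most $4/8+2\sqrt\omega/\delta=3/4$, so this is a model with $\Lambda=0$. Its solution is $(0,1,\dots,1)$. Type $0$ records what firms do when they receive no signal.

Denote the trajectory of the chain by $z_\ell(n)$. It does not depend on $P$. For $\ell\ge1$, define the arrival time
$$\tau_\ell=\inf\{n\ge0:\ z_\ell(n)>z_0(n)+\delta\}\in\{0,1,\dots,\infty\}.$$

**Lemma 3.2.** *We have $\tau_{\ell+1}\ge\tau_\ell+1$. Moreover, if $n<\tau_P$, then $e_n(3)\ge2^{-16}8^{-P-1}$.*

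*Proof.* By (3.2), $B_{\ell+1}(z(n))=0$ for $n<\tau_\ell$. Hence $z_{\ell+1}(n)=z_0(n)$ for $n\le\tau_\ell$, which gives the first claim.

If $n<\tau_P$, then $(1-z_P(n))+z_0(n)\ge1-\delta$. One of these two errors is therefore at least $1/4$, and both have weight at least $w_P$. Lemma 3.1 gives $e_n(3)\ge\sqrt{w_P}/8$. ∎

The next lemma is the central step.

**Lemma 3.3.** *Let $P\ge32$ and $\tau_P<\infty$. Let $s\in(0,1]$ be rational, and suppose that*
$$P-\ell\ge s(\tau_P-\tau_\ell),\qquad1\le\ell\le P.\tag{3.3}$$
*Then $e_{\tau_P}(1027/s)>\varepsilon_0$.*

*Proof.* **Step 1: the construction.** Put $q=1-s/2$ and $\Lambda=512/s$. Then $q\ge2^{-s}$, $\Lambda(1-q)=256$ and $2\Lambda+3\le1027/s$. Let $J\ge\tau_P$ be the least integer with $(1-q^{J+1-\tau_P})^{-1}\le1+\omega$.

The types are $0$ and the pairs $(\ell,k)$ with $1\le\ell\le P$ and $\tau_\ell\le k\le J$. The pairs with a given $\ell$ form *layer* $\ell$. Set
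$$w_0=1,\qquad w_{\ell,k}=c\,4^\ell q^k,$$
where $c$ is chosen so that the layers have total weight $\omega$. Let $W_\ell$ be the weight of layer $\ell$. By the choice of $J$,
$$(1-q)W_\ell\le w_{\ell,\tau_\ell}\le(1+\omega)(1-q)W_\ell.\tag{3.4}$$
Condition (3.3) gives $w_{\ell,\tau_\ell}/w_{P,\tau_P}=4^{\ell-P}q^{\tau_\ell-\tau_P}\le2^{\ell-P}$. Together with (3.4), this implies
$$W_\ell\le2^{\ell-P+1}W_P,\qquad W_P\ge\omega/4.\tag{3.5}$$

Write $\bar y_\ell=W_\ell^{-1}\sum_kw_{\ell,k}y_{\ell,k}$. Define maps $\Psi$ and $\Phi$ by $\Psi_0(y)=y_0$, $\Phi_0(y)=0$ and
$$\Psi_{\ell,k}(y)=\begin{cases}\min\{\bar y_\ell,\ y_0+\delta\},&k=\tau_\ell,\\ y_{\ell,k-1},&k>\tau_\ell,\end{cases}\qquad\Phi_{\ell,k}(y)=\begin{cases}1,&\ell=1,\\ \varphi(y_{\ell-1,k},y_0),&\ell\ge2.\end{cases}$$
Set
$$B=\Lambda(\mathrm{id}-\Psi)-2\Phi.$$
The term $\Lambda(\mathrm{id}-\Psi)$ restores strong monotonicity despite the growing weights. As Step 3 shows, type $(\ell,k)$ does not notice this term before round $k$.

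**Step 2: this is a model.** The map $\Lambda\,\mathrm{id}-B=\Lambda\Psi+2\Phi$ is continuous and piecewise affine. It suffices to bound its derivative at points $y$ of the cube where no minimum or maximum is tied.

Fix such a point and a direction $h$ with $\|h\|_w=1$, so that $|h_0|\le1$. Let $h_\ell$ be the restriction of $h$ to layer $\ell$. Call the layer *high* if $\bar y_\ell>y_0+\delta$, and *low* otherwise. Put
$$d_\ell=\begin{cases}\|h_\ell\|_w^2,&\ell\text{ high},\\ \|h_\ell\|_w^2-W_\ell\bar h_\ell^2=\sum_kw_{\ell,k}(h_{\ell,k}-\bar h_\ell)^2,&\ell\text{ low},\end{cases}\qquad d=\sum_\ell d_\ell.$$

In layer $\ell$, the entries with $k>\tau_\ell$ contribute at most $q\|h_\ell\|_w^2$ to $\|\Psi'h\|_w^2$. The entry with $k=\tau_\ell$ equals $h_0$ in a high layer and $\bar h_\ell$ in a low layer. By (3.4), in both cases the whole layer contributes at most
$$\|h_\ell\|_w^2-(1-q)\big(d_\ell-\omega\|h_\ell\|_w^2-2W_\ell h_0^2\big).$$
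Summing over the layers and adding $h_0^2$ gives $\|\Psi'h\|_w^2\le1-(1-q)(d-2\omega)$. Since $\sqrt{1-x}\le1-x/2$,
$$\Lambda\|\Psi'h\|_w\le\Lambda-128d+256\omega.\tag{3.6}$$

Now let $I_\ell=\{k:\varphi(y_{\ell,k},y_0)>0\}$. We claim that
$$\sum_{k\in I_\ell}w_{\ell,k}h_{\ell,k}^2\le2d_\ell+8\delta\|h_\ell\|_w^2.\tag{3.7}$$
This is clear if the layer is high or $I_\ell$ is empty. Otherwise (3.2) gives $y_0<\delta$, and hence $\bar y_\ell<2\delta$. It also gives $y_{\ell,k}>1/2$ for $k\in I_\ell$. All coordinates are non-negative, so $I_\ell$ has weight at most $4\delta W_\ell$. Now (3.7) follows from $h_{\ell,k}^2\le2(h_{\ell,k}-\bar h_\ell)^2+2\bar h_\ell^2$ and $W_\ell\bar h_\ell^2\le\|h_\ell\|_w^2$.

The entry $(\ell+1,k)$ of $\Phi'h$ is $2h_{\ell,k}-h_0/\delta$ if $k\in I_\ell$, and is zero otherwise. Since $w_{\ell+1,k}=4w_{\ell,k}$, inequality (3.7) yields
$$2\|\Phi'h\|_w\le8\sqrt{2d+8\delta}+2\sqrt\omega/\delta\le8\sqrt{2d}+\tfrac12.\tag{3.8}$$
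Finally, $8\sqrt{2d}-128d\le1/4$ for all $d\ge0$. Adding (3.6) and (3.8), we obtain
$$\|(\Lambda\Psi'+2\Phi')h\|_w\le\Lambda+\tfrac34+256\omega<\Lambda+1.$$

**Step 3: the trajectory.** Since $B_0=0$, we have $y_0(n)=z_0(n)$ for all $n$. We claim that
$$y_{\ell,k}(n)=z_\ell(n)\quad\text{whenever }n\le k.\tag{3.9}$$
This holds for $n=0$. Assume it up to round $n$, and let $k>n$.

If $k>\tau_\ell$, then $y_{\ell,k}(n)=y_{\ell,k-1}(n)=z_\ell(n)$. If $k=\tau_\ell$, then $n<\tau_\ell$, so every entry of layer $\ell$ equals $z_\ell(n)$, and $z_\ell(n)\le z_0(n)+\delta$. In both cases $\Psi_{\ell,k}(y(n))=y_{\ell,k}(n)$.

For $\ell\ge2$ we also have $y_{\ell-1,k}(n)=z_{\ell-1}(n)$. Thus $B_{\ell,k}(y(n))$ equals the term received by type $\ell$ of the chain in round $n$. The same argument applies to all earlier rounds. Applying $\mu$ proves (3.9) for round $n+1$.

**Step 4: the error.** By (3.9), every entry of layer $P$ equals $z_P(\tau_P)>\delta$ in round $\tau_P$. Hence $\|y(\tau_P)\|_w\ge\delta\sqrt{W_P}$.

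On the other hand, strong monotonicity and $\langle G(y^*),y^*\rangle_w\le0$ give $\|y^*\|_w\le\|G(0)\|_w$. The vector $G(0)$ equals $-2$ on layer $1$ and vanishes elsewhere. By (3.5) and $P\ge32$,
$$\|y^*\|_w\le2\sqrt{W_1}\le2^{2-P/2}\sqrt{W_P}\le\tfrac\delta2\sqrt{W_P}.$$
Therefore $\|y(\tau_P)-y^*\|_w\ge\delta\sqrt\omega/4=2^{-31}$. Lemma 3.1 gives $e_{\tau_P}(1027/s)\ge2^{-32}>\varepsilon_0$. ∎

**Theorem 3.4.** *For every uncoupled rule, the implicit stepsizes (3.1) satisfy*
$$e_n(3)\ge2^{-115}\exp\Big(-2136\sum_{t=1}^n\lambda_t\Big),\qquad n\ge0.\tag{3.10}$$
*If the rule is uniformly convergent, then $\{\lambda_n\}$ is positive, non-increasing and satisfies* (K1) *and* (K2).

*Proof.* We show by induction on $P$ that
$$P\le31+1027S_{\tau_P}\quad\text{whenever }\tau_P<\infty.\tag{3.11}$$
This is trivial for $P\le31$. For $P\ge32$, let
$$s=\min_{1\le\ell<P}\frac{P-\ell}{\tau_P-\tau_\ell}.$$
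This number is rational, and it lies in $(0,1]$ by Lemma 3.2. Lemma 3.3 gives $e_{\tau_P}(L)>\varepsilon_0$ for all $L\ge1027/s$. Hence $\lambda_{\tau_P}\ge s/1027$. If $\ell$ attains the minimum, then monotonicity of $\{\lambda_n\}$ gives
$$P-\ell=s(\tau_P-\tau_\ell)\le1027(S_{\tau_P}-S_{\tau_\ell}).$$
Adding (3.11) for $\ell$ proves it for $P$.

Given $n$, let $P$ be the least index with $\tau_P>n$. Then $P\le32+1027S_n$ by (3.11). Lemma 3.2 now yields (3.10), because $1027\ln8<2136$.

Suppose that the rule is uniformly convergent. For each $L$ we eventually have $\lambda_n\le1/L$, which is (K1). Since $e_n(3)\to0$, inequality (3.10) forces (K2). A non-increasing, non-negative sequence with infinite sum is positive. ∎

**Theorem 3.5.** *Consider a uniformly convergent rule with implicit stepsizes $\lambda_n$. Let $t_L\ge1$ be the first round from which $e_n(L)$ stays at most $\varepsilon_0$. Method (1.2), with $v_0=0$ and stepsizes $\lambda_n/8$, is an uncoupled rule whose worst-case error $\hat e_n$ satisfies*
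$$\hat e_n(L)\le3\exp\Big(-\frac1{16}\sum_{t=t_L}^n\lambda_t\Big),\qquad n\ge t_L.\tag{3.12}$$
*In particular, for every $L\ge3$,*
$$\limsup_{n\to\infty}\frac{\ln\hat e_n(L)}{S_n}\le-\frac1{16},\qquad\liminf_{n\to\infty}\frac{\ln e_n(L)}{S_n}\ge-2136.$$

*Proof.* For $F\in\mathcal G(L)$, the point $P^i_\lambda(v;u^i)$ is the projection of $u^i-\lambda F_i(v)$ onto $[0,1]$. So the method is uncoupled.

For $t\ge t_L$ we have $\lambda_t/8\le1/(8L)$. Lemma 2.4 with $\eta=0$ gives $D_{t+1}\le e^{-\lambda_t/16}D_t$. Together with $D_{t_L}\le\sqrt{3N/2}$ and $\|v_n-\xi^*\|\le\sqrt3D_{n+1}$, this proves (3.12). The limits follow from (3.12), (3.10) and (K2). ∎

The same proof gives (3.12) for every problem satisfying Assumption 2.1 with $\gamma=1$ and bounded $C$, from any starting point, with the error measured relative to $\operatorname{diam}C$.

**Corollary 3.6.** *Suppose that an uncoupled rule satisfies $e_n(3)=O(e^{-cn})$ for some $c>0$. Then, for every $L\ge1$ with $L>2136/c$, we have $e_n(L)>\varepsilon_0$ for infinitely many $n$. In particular, the rule is not uniformly convergent.*

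*Proof.* Otherwise $\lambda_n\le1/L$ eventually. Then $S_n\le n/L+O(1)$, which contradicts (3.10). ∎

**Corollary 3.7.** *For $a,b>0$, the following are equivalent.*

(i) *There are an uncoupled rule and a constant $c$ such that $e_n(L)\le\varepsilon$ whenever $L\ge1$, $0<\varepsilon\le1/e$ and $n\ge cL^a\ln^b(1/\varepsilon)$.*

(ii) $1/a+1/b\le1$.

*Under* (ii)*, method (1.2) with stepsizes $n^{-1/a}/8$ needs only $O(L^a+\ln^b(1/\varepsilon))$ rounds.*

*Proof.* Assume (i). Taking $\varepsilon=\varepsilon_0$ gives $\lambda_t=O(t^{-1/a})$. Taking $L=3$ gives $e_n(3)\le\exp(-c'n^{1/b})$ for some $c'>0$ and all large $n$. By (3.10),
$$n^{1/b}=O\Big(\sum_{t=1}^nt^{-1/a}\Big).$$
This forces $a>1$ and $1/b\le1-1/a$.

Assume (ii). The proof of (3.12) applies to $\lambda_t=t^{-1/a}$ from round $\lceil L^a\rceil$ on. It bounds the error by $3\exp(-n^{1-1/a}/32)$ for $n\ge2\lceil L^a\rceil$. Since $1-1/a\ge1/b$, this proves the last statement, and hence (i). ∎

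**Remark 3.8.** These results persist if the firms talk to their neighbours along a line. Suppose that the action of firm $i$ in round $t$ may use the seeds and past observations of all firms $i'$ with $|i-i'|\le r_t$, where $r_t$ does not depend on $N$. Define $a_i^N(b)$ by giving the terms $b$ to every firm. In Lemma 3.1, with $N=j!$, assign the types at random to the $(j-1)!$ blocks of $j$ consecutive firms.

Up to round $n$, each action involves only firms within distance $\bar r=r_0+\dots+r_n$. So the mean of all $a_i^N(b)$ has variance at most $(4\bar r+1)/N$. As long as each firm has received the terms of its type, at most a fraction $2\bar r/j$ of a block can deviate from $a_i^N(b_{\alpha,t})$. Both quantities tend to zero, and the proof goes through with $\rho\le r/2$. The rest of this section uses the rule only through Lemma 3.1.

**Remark 3.9.** The lower bound concerns the actions actually played, and it excludes a random signal shared by all firms. The games of Lemma 3.3 have asymmetric interactions. We make no claim about rules that only have to converge in potential games or in single-price Cournot markets.

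## 4. A Fixed Number of Firms

We now show that uniformity in $N$ cannot be dropped from Corollary 3.6.

Fix $p>2$. Every integer $m\ge1$ can be written uniquely as $m=k^2+k+j$ with integers $k\ge1$ and $|j|\le k$. Define
$$\sigma_m=2^j,\qquad\theta_m(n)=\exp\big(m^2-n^2/m^p\big).$$
Every integer power of $2$ occurs infinitely often among the $\sigma_m$. The threshold $\theta_m(n)$ increases with $m$.

**Algorithm 1** (Popov's method with private counters, as run by firm $i$)

**Initialization:** Choose $u_1^i=v_0^i\in C_i$ and set $m_i=1$. Play $v_0^i$ and observe $f_i(v_0,\cdot)$.

**Iterative Steps:** For $n\ge1$:

**Step 1.** Increase $m_i$ by one as long as $\|P^i_{\sigma_{m_i}}(v_{n-1};u_n^i)-u_n^i\|>\theta_{m_i}(n)$. Play
$$v_n^i=P^i_{\sigma_{m_i}}(v_{n-1};u_n^i)$$
and observe $f_i(v_n,\cdot)$.

**Step 2.** Increase $m_i$ by one as long as $\|P^i_{\sigma_{m_i}}(v_n;u_n^i)-u_n^i\|>\theta_{m_i}(n)$. Set
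$$u_{n+1}^i=P^i_{\sigma_{m_i}}(v_n;u_n^i).$$

The method uses none of $\gamma$, $L$, $N$ or $R=\|v_0-\xi^*\|$. It works because a firm whose counter lags behind moves so little that its stepsize hardly matters.

Let $\lambda=2^{j_*}$ be the power of $2$ in $(\frac1{16L},\frac1{8L}]$. Call $M$ *admissible* if
$$\sigma_M=\lambda\quad\text{and}\quad M\ge\max\{16,\ \ln(\kappa N(1+R))\}.$$

**Lemma 4.1.** *Let Assumption 2.1 hold and let $M$ be admissible. In all rounds $1\le n\le(M-1)^p/(128\kappa)$, every counter is at most $M$ and $\|v_n-\xi^*\|\le\theta_M(n)$.*

*Proof.* Consider the modified process in which a firm skips the test once its counter equals $M$. We show that the skipped tests would be passed in the stated rounds. The two processes then coincide in these rounds.

Write $\theta=\theta_{M-1}$. If firm $i$ accepts $y=P^i_{\sigma_m}(v;u_n^i)$, then Lemma 2.2 gives
$$y=P^i_\lambda(v;u_n^i+g^i),\qquad g^i=(\lambda/\sigma_m-1)(u_n^i-y).$$
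For $m=M$ we have $g^i=0$. For $m<M$ the test was passed, so $\|g^i\|\le4^{\sqrt M}\theta(n)$. Lemma 2.4 therefore gives
$$D_{n+1}\le e^{-1/(32\kappa)}D_n+4\sqrt N\,4^{\sqrt M}\theta(n),\qquad D_1=R.$$

For $0\le t\le n\le(M-1)^p/(128\kappa)$, we have
$$\frac{\theta(t)}{\theta(n)}\le\exp\frac{2n(n-t)}{(M-1)^p}\le e^{(n-t)/(64\kappa)}.$$
Unroll the recursion, using $\theta(0)\ge1$ and $\sum_{t\ge0}e^{-t/(64\kappa)}\le65\kappa$. For $n=0$ and for all the stated rounds, this gives
$$D_{n+1}\le Q\,\theta(n),\qquad Q=R+260\kappa\sqrt N\,4^{\sqrt M}.$$
In particular, $D_n\le Q\theta(n-1)\le2Q\theta(n)$. Hence each of $\|v_n-\xi^*\|$, $\|v_n-u_n\|$ and $\|u_{n+1}-u_n\|$ is at most $4Q\theta(n)$.

Admissibility gives
$$4Q\le1044\cdot4^{\sqrt M}e^M\le e^{2M-1}\le\theta_M(n)/\theta(n).$$
So all the skipped tests are passed, and the error bound holds. ∎

There are arbitrarily large admissible indices, so every loop in Algorithm 1 terminates.

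**Theorem 4.2.** *Let Assumption 2.1 hold. There is a constant $c_p$, depending only on $p$, such that Algorithm 1 satisfies*
$$\|v_n-\xi^*\|\le e^{-n/(512\kappa)}$$
*for all*
$$n\ge c_p\Big(\kappa^{\frac{p+2}{p-2}}+\big[\ln(N(1+R))+\ln^2L\big]^p\Big).$$
*By the end of such a round, each firm has solved at most $2n+(256\kappa n)^{1/p}$ proximal problems.*

*Proof.* Put $X=(128\kappa n)^{1/p}$, $k=\lceil\sqrt{X+1}\,\rceil$ and $M=k^2+k+j_*$. Note that $|j_*|\le|\log_2L|+4$ and $\ln\kappa\le p\,\kappa^{1/p}$. If $c_p$ is large enough, the condition on $n$ therefore ensures that
$$X\ge\max\{16,\ j_*^2,\ \ln(\kappa N(1+R))\},\qquad\big(\sqrt{X+1}+2\big)^{2p}\le2X^p.$$
It follows that $|j_*|\le k$, that $M$ is admissible, that $M-1\ge X$, and that $M^p\le256\kappa n$. Lemma 4.1 gives
$$\ln\|v_n-\xi^*\|\le(256\kappa n)^{2/p}-\frac n{256\kappa}.$$
For large $c_p$, the first term is at most $n/(512\kappa)$, because $n\ge c_p\kappa^{(p+2)/(p-2)}$.

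Each proximal problem beyond two per round corresponds to one increase of a counter, and the counters are at most $M$. ∎

For fixed $\kappa$, the dependence on $N$ cannot be improved beyond the power of the logarithm.

**Proposition 4.3.** *Consider a deterministic uncoupled rule that is the same for all firms and all $N$. It is impossible that for every $L$ there are $c_L>0$ and $n_L(N)=o(\ln N)$ such that*
$$\|v_n-\xi^*\|\le\sqrt N\,e^{-c_Ln}$$
*for all $N$-firm games in $\mathcal G(L)$ and all $n\ge n_L(N)$.*

*Proof.* For such a rule, $a_i^N=\mu$. So the game of Lemma 3.1 attains the stated error for any $N$ that makes all group sizes integers.

Suppose that the bounds hold. The chain of length $P$ can be realized with $\ln N=O(P)$, and its normalized error is at least $2^{-16}8^{-P-1}$ before round $\tau_P$. Hence $\tau_P=O(P)$.

Choose a rational $s\in(0,1]$ with $P-s\tau_P\to\infty$. This sequence exceeds all its previous values infinitely often, so (3.3) holds for infinitely many $P$. In Lemma 3.3 the rational number $q$ is now fixed, and $J=\tau_P+O(1)$. Thus that model can also be realized with $\ln N=O(P)$.

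The resulting games belong to $\mathcal G(1027/s)$ and have normalized error greater than $\varepsilon_0$ in round $\tau_P\ge P-1$. For large $P$, this contradicts the assumed bound. ∎
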